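# A Counting Proof That Feasible Integer Programs Have Small Solutions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Papadimitriou's theorem states that if a system $Ax = b$ of $m$ equations in $n$ unknowns, with integer entries of absolute value at most $a$, is solvable in nonnegative integers, then it has such a solution with no component above $n(ma)^{2m+1}$. This note proves the theorem by one application of the pigeonhole principle, without determinants, linear programming, or the Steinitz lemma. For $a \ge 1$ the proof gives the stronger bound $(2ma)^m$.

KEY WORDS AND PHRASES: integer linear programming, small solutions, pigeonhole principle, $\mathcal{NP}$, pseudopolynomial algorithms

## 1. *Introduction*

Suppose that the knapsack equation

$$a_1x_1 + a_2x_2 + \cdots + a_nx_n = b$$

is to be solved in nonnegative integers. When the coefficients are positive integers, no unknown can exceed $b$. When both signs occur, solutions can be arbitrarily large, and one has to prove that a solvable instance also has a small solution. The same question arises for any system

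$$Ax = b, \qquad x \in \mathbb{N}^n,$$

where $\mathbb{N} = \{0, 1, 2, \ldots\}$, $A$ is an $m \times n$ integer matrix, and $b$ is an integer vector. Throughout, $a \ge 1$ is an integer bounding the absolute values of the entries of both $A$ and $b$. (If all entries vanish, $x = 0$ is a solution.) Papadimitriou [10] showed that a solvable system has a solution with components at most $n(ma)^{2m+1}$. This places integer programming in $\mathcal{NP}$ and gives a pseudopolynomial algorithm for each fixed $m$.

The standard proofs rest on linear algebra and convexity. Borosh and Treybig [3] and von zur Gathen and Sieveking [7] bound a solution in terms of subdeterminants, and [10] combines Cramer's rule with linear programming duality. The short modern argument is due to Eisenbrand and Weismantel [6]; in the version of [4, Lemma 3.1] it bounds the sum of the components by $(4ma + a + 1)^m$. It relies on the Steinitz rearrangement lemma, whose usual proof is an induction through vertices of auxiliary polytopes.

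Two elementary counting arguments are also known, but neither gives the theorem by itself. Pottier [11] follows a lattice path near the segment from $0$ to a solution and obtains a bound of order $(na)^m$, which is not linear in $n$. Eisenbrand and Shmonin [5] count the $2^s$ subsets of the $s$ nonzero components of a solution, and so bound $s$ but not the components.

Here we make the two counts at once. At each step along the segment we take *every* way of rounding the coordinates up or down. The number of roundings grows exponentially in $s$, while the number of possible images under $A$ grows only polynomially, so $s$ cancels from the estimate. The closest precedents for this trade-off are the bounds of Aliev et al. [2] for vertices of corner polyhedra, where distance and support size are related through a factor exponential in $s$, and the proximity bound of [1], which applies Minkowski's theorem to a thickened segment. Both are stated in terms of determinants. The order of magnitude of our bound is already known from [6]. What is new, to our knowledge, is the proof, which is given in full and uses none of the results just cited.

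We say that $y$ *precedes* $z$ if $y_i < z_i$ at the first index where the two vectors differ. Every nonempty subset of $\mathbb{N}^n$ has a *first* element in this order, found by minimizing the first component, then the second, and so on. Inequalities between vectors are componentwise.

We need two short lemmas. The first is the exchange argument behind Gomory's irreducible points [8]; for its use with lexicographic order see, for example, [12].

LEMMA 1. *Let $x$ be the first solution of $Ax = b$ in $\mathbb{N}^n$. Then distinct integer vectors $y, z$ with $0 \le y, z \le x$ have $Ay \ne Az$.*

PROOF. Say $y$ precedes $z$. If $Ay = Az$, then $x - z + y$ is a solution in $\mathbb{N}^n$ that precedes $x$. □

The second says how quickly an exponential overtakes a power.

LEMMA 2. *For all positive integers $s$ and $m$, $\;s^m \le m^m 2^{s-1}$.*

PROOF. Let $q = \lfloor (s-1)/m \rfloor$. Then $s \le m(q+1) \le m2^q$ and $qm \le s - 1$. □

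The theorem now follows from a single count.

THEOREM. *Let $A$ be an $m \times n$ matrix and $b$ an $m$-vector, with integer entries of absolute value at most $a$, where $a \ge 1$. If $Ax = b$ is solvable in $\mathbb{N}^n$, then every component of its first solution is less than $(2ma)^m$. In particular, this solution lies in $\{0, 1, \ldots, n(ma)^{2m+1}\}^n$.*

PROOF. Let $x$ be the first solution, let $s$ be the number of its nonzero components, and let $x_j$ be any one of them. For each $k = 0, 1, \ldots, x_j - 1$, put $t = k/x_j$ and form all vectors $y$ with

$$y_j = k, \qquad y_i = 0 \ \text{ if } x_i = 0, \qquad y_i \in \{\lfloor tx_i \rfloor,\ \lfloor tx_i \rfloor + 1\} \ \text{ for the other } s - 1 \text{ indices } i.$$

This gives $x_j 2^{s-1}$ distinct integer vectors. Since $0 \le t < 1$, they all satisfy $0 \le y \le x$, so by Lemma 1 their images $Ay$ are distinct.

The vector $y - tx$ has at most $s - 1$ nonzero components, each of absolute value at most $1$. Hence every component of the integer vector

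$$Ay = tb + A(y - tx)$$

has absolute value at most $ta + (s-1)a < sa$. There are thus fewer than $(2sa)^m$ possible images, and by Lemma 2,

$$x_j 2^{s-1} < (2sa)^m \le (2ma)^m\, 2^{s-1}.$$

Therefore $x_j < (2ma)^m$. This gives $x_j < (ma)^{2m}$ if $ma \ge 2$, and $x_j \le 1$ if $ma = 1$. In both cases $x_j \le n(ma)^{2m+1}$. □

The algorithmic consequences drawn in [10] follow by the same dynamic programming as there.

COROLLARY 1. *Deciding whether $Ax = b$ is solvable in $\mathbb{N}^n$ is in $\mathcal{NP}$. For fixed $m$ it can be done in time polynomial in $n$ and $a$.*

PROOF. Put $B = (2ma)^m$. The first solution is a certificate consisting of $n$ numbers of $O(\log B)$ bits each.

For the algorithm, let $v_j$ be the $j$th column of $A$, and compute $S_0 = \{0\}$ and

$$S_j = \{u + kv_j : u \in S_{j-1},\ k = 0, \ldots, B - 1\}, \qquad j = 1, \ldots, n.$$

By the theorem, the system is solvable exactly when $b \in S_n$. Each $S_j$ fits in a table of $(2naB + 1)^m$ cells, so $O(nB(2naB+1)^m)$ vector operations suffice. For fixed $m$ this is $O(n^{m+1}a^{m^2+2m})$. □

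The count applies equally to the *optimization* problem

$$\text{minimize } c'x \qquad \text{subject to } Ax = b, \quad x \in \mathbb{N}^n, \tag{1}$$

where $c$ is an integer vector. No linear programming relaxation is needed.

LEMMA 3. *If* (1) *is feasible and bounded, then every component of its first optimal solution is less than $(2ma)^m$.*

PROOF. Costs are integers, so the minimum is attained. Let $x$ be the first optimal solution. Suppose that $Ay = Az$ for integer vectors $0 \le y, z \le x$, with $y$ preceding $z$. Then $x - z + y$ and $x - y + z$ are feasible and have average cost $c'x$, so both are optimal. But the former precedes $x$, a contradiction. Thus $x$ satisfies the conclusion of Lemma 1. Apart from $Ax = b$, this is the only property of $x$ used in the proof of the theorem. □

COROLLARY 2. *For fixed $m$, one can find an optimal solution of* (1), *or determine that* (1) *is infeasible or unbounded, in time polynomial in $n$, $a$, and $\max_j |c_j|$.*

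PROOF. Test feasibility by Corollary 1. A feasible program is unbounded exactly when some $d \in \mathbb{N}^n$ has $Ad = 0$ and $c'd < 0$. Such a $d$ clearly makes it unbounded. Conversely, take an infinite sequence of feasible points with strictly decreasing costs. Pass, one coordinate at a time, to an infinite subsequence that is nondecreasing in every coordinate, and let $d$ be its second term minus its first. Unboundedness can therefore be tested by applying Corollary 1 to the $m + 1$ equations

$$Ad = 0, \qquad c'd + w = -1, \qquad (d, w) \in \mathbb{N}^{n+1}.$$

If (1) is feasible and bounded, compute the sets $S_j$ as before, storing with each element a cheapest choice of $x_1, \ldots, x_j$ that produces it. By Lemma 3, the choice stored with $b \in S_n$ is optimal. □

Faster algorithms than these are known [6, 9]. The exponent of $a$ in the theorem, however, cannot be lowered: the $m$ equations $x_1 = a$ and $x_{i+1} - ax_i = 0$, for $1 \le i < m$, force $x_m = a^m$.

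## REFERENCES

1. ALIEV, I., AVERKOV, G., JONES, W., AND OERTEL, T. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.
2. ALIEV, I., CELAYA, M., HENK, M., AND WILLIAMS, A. Distance-sparsity transference for vertices of corner polyhedra. arXiv:2007.00950, 2020.
3. BOROSH, I., AND TREYBIG, L.B. Bounds on positive integral solutions of linear Diophantine equations. *Proc. Amer. Math. Soc. 55* (1976), 299–304.
4. DADUSH, D., DÜRR, A., HAMM, T., SCHMIDT, J., AND WĘGRZYCKI, K. A simple algorithm for counting solutions to integer programs. arXiv:2610.19200, 2026.
5. EISENBRAND, F., AND SHMONIN, G. Carathéodory bounds for integer cones. *Oper. Res. Lett. 34* (2006), 564–568.
6. EISENBRAND, F., AND WEISMANTEL, R. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms 16*, 1 (2019), 1–14.
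7. VON ZUR GATHEN, J., AND SIEVEKING, M. A bound on solutions of linear integer equalities and inequalities. *Proc. Amer. Math. Soc. 72* (1978), 155–158.
8. GOMORY, R.E. Some polyhedra related to combinatorial problems. *Linear Algebra Appl. 2* (1969), 451–558.
9. JANSEN, K., AND ROHWEDDER, L. On integer programming, discrepancy, and convolution. *Math. Oper. Res. 48*, 3 (2023), 1481–1495.
10. PAPADIMITRIOU, C.H. On the complexity of integer programming. *J. ACM 28*, 4 (1981), 765–768.
11. POTTIER, L. Minimal solutions of linear Diophantine systems: Bounds and algorithms. In *Rewriting Techniques and Applications*, Lecture Notes in Computer Science, Vol. 488, Springer-Verlag, 1991, pp. 162–173.
12. ROHWEDDER, L., AND WĘGRZYCKI, K. Space-efficient algorithm for integer programming with few constraints. arXiv:2409.03681, 2024.
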